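# The computational cost of blocking for nonlinear diffusion bridges: sharp exponents and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocking replaces the simulation of one long diffusion bridge by a Gibbs sampler that repeatedly redraws short overlapping pieces. For a bridge of duration $T$, Mider, Jenkins, Pollock and Roberts bounded its cost by $O(T^3)$ for Brownian motion and by $O(T)$ for the Ornstein–Uhlenbeck process. We remove the Gaussian assumption and find the exact order of the cost for two classes of nonlinear diffusions. For every scalar diffusion with a smooth periodic drift the cost is $\Theta(T^3)$, which proves the scaling those authors observed numerically for the sine diffusion. For a restoring gradient drift of size $|x|^\gamma$ at infinity, in any dimension and with any number of modes, the cost is $\Theta(T)$ if $\gamma\ge 1/3$ and $\Theta(T^{(2-4\gamma)/(1-\gamma)})$ if $0<\gamma<1/3$. In particular, exponential ergodicity does not imply linear cost. The results hold for any fixed block length, and for the checkerboard, lexicographic and random schemes.

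**Keywords:** Blocking · Diffusion bridge · Gibbs sampler · Poincaré inequality · Relaxation time

## 1 Introduction

Consider a diffusion on $\mathbb R^d$ which, possibly after a Lamperti transformation, solves
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0=x_0,\qquad b=\nabla A .$$
Bayesian inference from discrete observations of $X$ commonly imputes the missing path (Roberts and Stramer, 2001). This requires draws from the *bridge*, the law of $X$ on $[0,T]$ given $X_T=x_T$. Rejection sampling on path-space (Beskos and Roberts, 2005) supplies such draws, but its cost is typically exponential in $T$.

*Blocking* (Shephard and Pitt, 1997) avoids this growth. One places $m$ *anchors* in $(0,T)$ and calls the values of the path there *knots*. A knot is updated by redrawing the short bridge between its two neighbours. Each sweep through the knots is cheap, but successive sweeps are dependent.

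Mider, Jenkins, Pollock and Roberts (2020) measured the overall cost $C_{\mathrm{blocking}}(T)$ as the cost of a sweep times the relaxation time. With $m$ proportional to $T$, their main theorem gives $O(T^3)$ for Brownian motion and $O(T)$ for the Ornstein–Uhlenbeck process. The proof uses the exact theory of Gaussian Gibbs samplers (Roberts and Sahu, 1997; see also Pitt and Shephard, 1999). They attributed the difference between the two rates to ergodicity, and gave numerical evidence for the cubic rate in a multimodal diffusion with sinusoidal drift.

Several results are available for non-Gaussian Gibbs samplers. Ascolani, Lavenant and Zanella (2024) treat the random scan for log-concave targets. Caputo, Labbé and Lacoin (2020) compute the spectral gap for random walk bridges with log-concave increments. Singh, Lindsten and Moulines (2017) treat hidden Markov models under a uniform mixing condition, with sufficiently long blocks. The knots of a nonlinear diffusion generally satisfy none of these hypotheses. Goyal, Deligiannidis and Kantas (2025) allow targets that are not log-concave, but take the Poincaré constant as given and lose powers of the number of coordinates. Uniform functional inequalities are also known for one-dimensional spin chains with strongly confining potentials (Zegarlinski, 1996). Those chains are analogous to drifts of at least linear growth.

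We determine the order of the cost for periodic drifts, and for drifts that are *confining of order $\gamma>0$*. The model for the latter class is any smooth gradient drift equal to $-\theta|x|^{\gamma-1}x$, $\theta>0$, outside a compact set. Section 2 gives the precise conditions.

**Theorem 1.** *Let the bridge be sampled by rejection on path-space with the checkerboard, lexicographic or random blocking scheme. Let the $m$ anchors be equidistant, with $m/T$ bounded away from $0$ and $\infty$. The following hold as $T\to\infty$.*

*(i) If $d=1$ and $b$ is periodic (Assumption 2), then, uniformly in $x_0,x_T\in\mathbb R$,*
$$C_{\mathrm{blocking}}(T)=\Theta(T^3).$$

*(ii) If $d\ge1$ and $b$ is confining of order $\gamma$ (Assumption 3), then, uniformly for $x_0,x_T$ in a bounded set,*
$$C_{\mathrm{blocking}}(T)=\begin{cases}\Theta\big(T^{(2-4\gamma)/(1-\gamma)}\big),&0<\gamma<1/3,\\[2pt] \Theta(T),&\gamma\ge1/3.\end{cases}$$

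The theorem of Mider et al. consists of the upper bounds in the two cases $b=0$ and $b(x)=-\theta x$. Theorem 1 does not require the blocks to be short or the nonlinearity to be small.

*Remark.* Every diffusion in part (ii) is exponentially ergodic, yet the cost exponents fill the interval $[1,2)$. The threshold has a heuristic explanation. For $\gamma<1$, the drift needs time of order $T$ to return from height $h=T^{1/(1-\gamma)}$. An excursion to that height has log-probability of order $-h^{1+\gamma}$, and it moves the vector of knots a distance $h\sqrt T$. The squared ratio of these quantities is $T^{(1-3\gamma)/(1-\gamma)}$, which diverges exactly when $\gamma<1/3$. A related effect is known for a localised lattice polymer of length $L$, whose spectral gap is $O(1/L)$ (Caputo, Martinelli and Toninelli, 2008).

Section 2 defines the sampler. Section 3 states the results from which Theorem 1 follows, and Section 4 gives examples. The proofs are in the appendices.

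## 2 Blocking

Put $n=m+1$, $\delta=T/n$ and $t_i=i\delta$. The knots are $Y_i=X_{t_i}$, $1\le i\le m$, and we set $Y_0=x_0$, $Y_n=x_T$. If $p_t$ is the transition density of $X$, then $Y=(Y_1,\dots,Y_m)$ has density
$$\pi(y)\propto\prod_{i=1}^np_\delta(y_{i-1},y_i).$$
Updating knot $i$ means redrawing the path on $[t_{i-1},t_{i+1}]$ given its two ends. On $L^2(\pi)$ this update acts as the orthogonal projection $P_if=\mathbb E[f\mid Y_l,\ l\ne i]$. The projections $P_i$ and $P_l$ commute when $|i-l|\ge2$. Write $P_o$ and $P_e$ for the products of the $P_i$ over odd and over even $i$.

**Definition 1.** A sweep of the *checkerboard* scheme has operator $P_oP_e$. A sweep of the *lexicographic* scheme has operator $P_1P_2\cdots P_m$. A sweep of the *random* scheme has operator $(m^{-1}\sum_iP_i)^m$.

The first assumption is in force throughout.

**Assumption 1.** The spacing $\delta$ lies in a fixed interval $[\delta_-,\delta_+]\subset(0,\infty)$.

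To describe the two classes of drift, let $\langle x\rangle=(1+|x|^2)^{1/2}$ and
$$\phi=\tfrac12\big(|b|^2+\operatorname{div}b\big).$$

**Assumption 2 (periodic drift).** We have $d=1$, and $b\in C^3$ has period $\tau>0$. The end-points are arbitrary.

**Assumption 3 (confining drift of order $\gamma>0$).** The drift $b=\nabla A$ is $C^3$, the end-points lie in a fixed bounded set, and for some constants $c,C>0$:

(i) $|\nabla^lb(x)|\le C\langle x\rangle^{\gamma-l}$ for $l=0,1,2,3$.

(ii) $x\cdot b(x)\le-c|x|^{1+\gamma}$ and $x\cdot\nabla|b|^2(x)\ge c|x|^{2\gamma}$ for all large $|x|$.

(iii) If $\gamma\ge1$, the eigenvalues of $\nabla b$ are bounded above, and $\phi$ is the sum of a convex function and a bounded $C^2$ function with bounded Hessian.

Adding a smooth compactly supported function to $A$ preserves Assumption 3, so wells of any depth are allowed.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $b$, $d$, $\delta_\pm$ and, except under Assumption 2, on the bounded set containing the end-points. They never depend on $T$. We write $u\asymp v$ when $cv\le u\le Cv$. The variance of a random vector means the trace of its covariance matrix.

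## 3 Computational analysis

### 3.1 Cost of a single sweep

Each block is drawn by rejection from Brownian bridge proposals, as recalled in Appendix A. We adopt the cost model of Mider et al. (2020, Assumption 8), in which the expected cost of a proposal is proportional to its duration. Up to constants, cost is therefore the number of proposals.

The acceptance probability depends on the ends of the block, and for unbounded $\phi$ it is not bounded away from zero. We let $C_{\mathrm{sweep}}(T)$ be the expected cost of a sweep at stationarity.

**Proposition 1.** *Under Assumption 2 or Assumption 3, $C_{\mathrm{sweep}}(T)\asymp T$ for each of the three schemes.*

### 3.2 Cost of multiple sweeps

The $L^2$ convergence rate $\rho$ of a scheme is the spectral radius of its sweep operator on $L^2_0(\pi)$, the space of centred functions. The relaxation time is $\mathcal T=-1/\log\rho$, and
$$C_{\mathrm{blocking}}(T)=\max(1,\mathcal T)\,C_{\mathrm{sweep}}(T).$$
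This is the definition of Mider et al., except that we always charge for at least one sweep.

Outside the Gaussian case we have no formula for $\rho$. We work with the following quantity instead.

**Definition 2.** A *test function* is a bounded $C^1$ function with bounded gradient. Put $D(f)=\sum_{i=1}^m\mathbb E|\nabla_if(Y)|^2$. The *Poincaré constant* $\Lambda$ of $\pi$ is the least number such that $\operatorname{Var}f\le\Lambda D(f)$ for all test functions. When $d=1$, $\Lambda^\uparrow$ is defined in the same way using only increasing test functions, that is, those nondecreasing in each coordinate.

**Theorem 2.** *Let $m\ge2$, and let $b$ satisfy Assumption 2, Assumption 3, or the hypotheses of Proposition 2 below. For each of the three schemes,*
$$\max(1,\mathcal T)\asymp1+\Lambda .$$
*If $d=1$, both sides are also comparable to $1+\Lambda^\uparrow$.*

It remains to find the order of $\Lambda$. For a periodic drift, translating a stretch of the path by one period changes its density only at the two ends of the stretch. Together with monotonicity, this gives the Brownian order.

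**Theorem 3.** *Under Assumption 2, $\Lambda^\uparrow\le CT^2$, and $\Lambda\ge cT^2$ for large $T$.*

For a confining drift, put
$$\beta=\min(\gamma,\tfrac13),\qquad a=\frac1{1-\beta}\in(1,\tfrac32],\qquad\kappa=3-2a=\frac{1-3\beta}{1-\beta}\in[0,1).\tag{1}$$

**Theorem 4.** *Under Assumption 3, $\Lambda\le CT^\kappa$.*

Both upper bounds use a martingale decomposition in the manner of Lu and Yau (1993). For Theorem 4 we split each martingale increment according to whether the path stays in a tube that widens like $|t-t_j|^a$ around the current anchor $t_j$. Ergodicity controls the part inside the tube. The part outside is controlled by integrating by parts along a dilation whose length scale adapts to the path. This last estimate is of the kind called a U-bound by Hebisch and Zegarlinski (2010). Pairing such an estimate with a local Poincaré inequality follows Bakry, Barthe, Cattiaux and Guillin (2008).

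The matching lower bound needs only an upper bound on the drift, and it holds for a wider range of $\gamma$.

**Proposition 2.** *Let $b=\nabla A\in C^3$ satisfy Assumption 3(i) for some $\gamma\in(-1,1/3)$, and let the end-points lie in a bounded set. Then $\Lambda\ge cT^{(1-3\gamma)/(1-\gamma)}$ for large $T$.*

## 4 Examples

**The sine diffusion.** The experiments of Mider et al. concern
$$\mathrm dX_t=(2-2\sin 8X_t)\,\mathrm dt+\tfrac12\,\mathrm dW_t .$$
The process $2X$ has unit volatility and periodic drift $4-4\sin4x$, so the cost is $\Theta(T^3)$. The terminal value in those experiments grows with $T$, which Theorem 1(i) permits.

**Polynomial drifts.** Let $d=1$, and let $b$ be a polynomial of odd degree $\gamma\ge3$ with negative leading coefficient, such as the double-well drift $x-x^3$. Then $\phi''\to\infty$ at infinity. Adding $Kx^2\chi(x/R)$ makes $\phi$ convex, where $\chi$ is a smooth cutoff, $K$ is large, and $R$ is then chosen large. Thus Assumption 3 holds and the cost is $\Theta(T)$.

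**Weak mean reversion.** Let $b(x)=-\theta\langle x\rangle^{\gamma-1}x$ on $\mathbb R^d$. The cost is $\Theta(T)$ for $\gamma=1/3$, $\Theta(T^{4/3})$ for $\gamma=1/4$, and $\Theta(T^{3/2})$ for $\gamma=1/5$. The case $\gamma=0$ is the hyperbolic diffusion. It is exponentially ergodic, but Proposition 2 and Theorem 2 show that its cost is at least $cT^2$.

## 5 Discussion

With blocks of fixed length, the three schemes have costs of the same order for every diffusion considered here. Within the confining class, the exponent depends only on the growth of the drift at infinity. Multimodality affects only the constants, although these may be large for deep wells or in high dimension.

The relaxation time is a worst-case measure over observables. The slow behaviour for $\gamma<1/3$ comes from rare excursions, so it need not be visible in the effective sample size of a particular statistic. Also, our lower bounds concern blocking only. Different bridge samplers are studied by Bladt and Sørensen (2014) and by Blanchet, Jin and Liu (2026).

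We have not proved an upper bound matching Proposition 2 for restoring drifts with $-1<\gamma\le0$. There the lower bound on the cost exponent runs from $2$ towards $3$. We have also not treated periodic drifts with $d>1$, where the monotonicity behind Theorem 3 is lost.

## Appendix A: Rejection sampling on path-space

Let $q_t$ be the Brownian transition density, and let $\mathbb W^{t,x,y}$ be the law of the Brownian bridge from $x$ to $y$ of duration $t$. Define the symmetric kernel
$$k_t(x,y)=q_t(x,y)\,\mathbb E_{\mathbb W^{t,x,y}}\exp\Big(-\int_0^t\phi(X_s)\,\mathrm ds\Big).\tag{A.1}$$
By Girsanov's theorem (Dacunha-Castelle and Florens-Zmirou, 1986), $p_t(x,y)=e^{A(y)-A(x)}k_t(x,y)$. Moreover, the diffusion bridge has density $(q_t/k_t)\exp(-\int\phi)$ with respect to $\mathbb W^{t,x,y}$. Hence $(k_t)$ is a semigroup, and $\pi(y)\propto\prod_ik_\delta(y_{i-1},y_i)$.

With $\Phi=\inf\phi$, a proposal is accepted with probability $\exp(-\int(\phi-\Phi))$. The expected number of proposals for a block with ends $x,y$ is therefore
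$$e^{-2\delta\Phi}\,q_{2\delta}(x,y)/k_{2\delta}(x,y).\tag{A.2}$$

Every drift in Theorem 2 has the following property.

> **(R)** The function $\phi\in C^2$ and its Hessian are bounded below, and $\phi,\nabla\phi,\nabla^2\phi$ grow at most polynomially. For every $\varepsilon>0$ we can write $\phi=\phi_1+\phi_2$ with $\nabla^2\phi_1\ge-\varepsilon I$ and $\phi_2$ bounded.

In the periodic case, take $\phi_1=0$. Assumption 3(i) gives $|\nabla^l\phi|\le C\langle x\rangle^{2\gamma-l}$ for $l\le2$. So for $\gamma<1$ we may take $\phi_2=\phi\,\chi(\cdot/R)$, with $\chi$ a smooth cutoff and $R$ large. For $\gamma\ge1$, use Assumption 3(iii).

We use three standard facts, for which see Bakry, Gentil and Ledoux (2014, Chapters 4 and 5).

- *Brascamp–Lieb inequality.* If a density $e^{-G}$ has $\nabla^2G\ge Q$ for a positive definite matrix $Q$, then $\operatorname{Var}f\le\mathbb E[\nabla f\cdot Q^{-1}\nabla f]$.
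- *Bounded perturbation.* Multiplying a density by $e^{U}$ and renormalising multiplies its Poincaré constant by at most $e^{\sup U-\inf U}$.
- *Gromov–Milman inequality.* If the Poincaré constant is $\Lambda$, then every 1-Lipschitz $F$ satisfies, with universal constants,
$$\mathbb P(|F-\mathbb EF|\ge s)\le Ce^{-cs/\sqrt\Lambda}.\tag{A.3}$$

The first lemma concerns bridges of bounded duration. Its bounds are uniform over all end-points. Applied to a kernel, $\nabla_1$ and $\nabla_2$ denote the gradients in its two arguments.

**Lemma 1.** *Assume (R), and let $X$ be the bridge from $x$ to $y$ of duration $t\le t_*$.*

*(a) The law of $(X_{s_1},\dots,X_{s_N})$ has Poincaré constant at most $C(t_*)N$. In particular, each moment of $X_s-\mathbb EX_s$ is bounded uniformly in $s,x,y$.*

*(b) The mean path $\mu(s)=\mathbb EX_s$ satisfies*
$$\mu''(s)=\mathbb E\nabla\phi(X_s),\qquad\nabla_1\log k_t(x,y)=\mu'(0),\qquad\nabla_2\log k_t(x,y)=-\mu'(t).$$

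*(c) $|\nabla_1\nabla_2\log k_\delta|\le C$.*

*Proof.* (a) Take $\varepsilon=1/(2t_*^2)$ in (R), and replace $\int\phi$ by a Riemann sum on a grid containing the $s_i$. If $h(0)=0$, then $\sup|h|^2\le t\int|h'|^2$. So tilting the Brownian bridge by $\phi_1$ gives a density whose negative log-Hessian is at least half the Gaussian precision matrix. The Gaussian covariance matrix of $(X_{s_i})_{i\le N}$ has norm at most $Nt$, so Brascamp–Lieb gives the constant $2Nt$. The further tilt by $\phi_2$ is a bounded perturbation. Refine the grid and use dominated convergence. The moment bounds follow from (A.3).

(b) Write the Brownian bridge as $x+(y-x)s/t+B_s$, where $B$ has covariance $\Gamma(s,u)=\min(s,u)-su/t$ in each coordinate. Gaussian integration by parts gives
$$\mu(s)=x+\frac st(y-x)-\int_0^t\Gamma(s,u)\,\mathbb E\nabla\phi(X_u)\,\mathrm du .$$
This yields the formula for $\mu''$. Differentiating (A.1) gives
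$$\nabla_1\log k_t(x,y)=\frac{y-x}t-\int_0^t\Big(1-\frac ut\Big)\mathbb E\nabla\phi(X_u)\,\mathrm du=\mu'(0).$$
The last identity follows by time reversal.

(c) Let $\nabla^2\phi\ge-KI$ with $K>0$, and fix $s\le\delta_-/3$ with $Ks^2\le1$. For $u\le s$ and $h(0)=0$,
$$\int_0^u\big(|h'|^2-K|h|^2\big)\ge(1/u-Ku)\,|h(u)|^2,$$
and the same holds for Riemann sums. Marginals of log-concave functions are log-concave (Prékopa's theorem). Applying this to time discretisations of (A.1), we find that
$$y\mapsto\log k_u(x,y)+(1/u-Ku)|y|^2/2$$
is concave.

Run the bridge of duration $s$ backwards from $y$. It is a diffusion with unit volatility, whose drift is $\nabla_2\log k_u(x,\cdot)$ when the original time is $u$. Drive the two bridges ending at $y$ and $\tilde y$ by the same noise. Concavity and Gronwall's inequality give
$$|X_u-\tilde X_u|\le(u/s)\,e^{Ks^2/2}\,|y-\tilde y| .$$
Take means, divide by $u$ and let $u\to0$. By (b), $\nabla_1\log k_s(x,\cdot)$ is Lipschitz, uniformly in $x$. By symmetry, so is $\nabla_2\log k_s(\cdot,y)$.

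Finally, differentiating $k_\delta=k_sk_{\delta-2s}k_s$ gives
$$\nabla_1\nabla_2\log k_\delta(x,y)=\operatorname{Cov}\big(\nabla_1\log k_s(x,X_s),\,\nabla_2\log k_s(X_{\delta-s},y)\big)$$
under the bridge of duration $\delta$. This is bounded by (a). ∎

The second lemma concerns the unconditioned diffusion.

**Lemma 2.** *Let $y$ range over a bounded set.*

*(a) For every drift in Theorem 2, $p_t(x,y)\le C$ for all $x$ and all $t\ge\delta_-$.*

*Under Assumption 3 the following also hold, with $a$ as in (1).*

*(b) With $p_\infty\propto e^{2A}$, we have $\|p_t(x,\cdot)-p_\infty\|_1\le C(H)e^{-ct}$ for $|x|\le H$.*

*(c) There is $\eta_0>0$ such that, for every $M$, $p_t(x,y)\ge c(M)$ whenever $t\ge\delta_-$ and $|x|\le M+\eta_0t^a$.*

*(d) The density $p_\delta(x,\cdot)$ has variance at most $C$, and mean of norm at most $|x|+C$.*

*Proof.* (a) The function $(t,y)\mapsto p_t(x,y)$ is a positive solution of the forward equation with total mass one. The local parabolic Harnack inequality gives $p_t(x,y)\le C\inf_{|z-y|\le1}p_{t+1}(x,z)\le C$.

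(b) The generator $\mathcal L$ satisfies $\mathcal Le^{\langle x\rangle}\le-e^{\langle x\rangle}+C$, and $p_t$ is positive and continuous. The Foster–Lyapunov criterion (Meyn and Tweedie, 1993, Theorem 6.1) therefore bounds the distance by $Ce^{\langle x\rangle-ct}$.

(c) By (a), (b) and the Chapman–Kolmogorov equation, $p_t(z,y)\to p_\infty(y)$ locally uniformly in $(z,y)$. So $p_t(z,y)$ is bounded away from zero for $z$ in any compact set and $t\ge\delta_-/2$.

Outside a large ball, $\mathcal L|x|^{1-\beta}\le-c$. The hitting time $S$ of that ball therefore satisfies $\mathbb E_xS\le C|x|^{1/a}$. If $\eta_0$ is small and $|x|\le2\eta_0t^a$, then $\mathbb P_x(S\le t/2)\ge1/2$, and the strong Markov property gives $p_t(x,y)\ge c$. The remaining pairs $(t,x)$ in the statement have $\eta_0t^a\le M$, so they lie in a compact set.

(d) Since $x\cdot b(x)\le C$, we have $\mathbb E_x|X_\delta|^2\le|x|^2+C$. The eigenvalues of $\nabla b$ are bounded above. Hence Itô's formula and Gronwall's inequality give $\mathbb E|X_\delta-\tilde X_\delta|^2\le C$ for two independent copies started at $x$. ∎

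*Proof of Proposition 1.* A sweep uses at least $m$ proposals, which gives the lower bound. Under Assumption 2, $\phi$ is bounded, and hence so is (A.2).

Under Assumption 3, the mean of (A.2) over $(Y_{i-1},Y_{i+1})$ is
$$\frac{e^{-2\delta\Phi}}{k_T(x_0,x_T)}\iint k_{t_{i-1}}(x_0,x)\,q_{2\delta}(x,y)\,k_{T-t_{i+1}}(y,x_T)\,\mathrm dx\,\mathrm dy .$$
The denominator is bounded below by Lemma 2(c). For $t\ge\delta_-$, Lemma 2(a) gives
$$\|k_t(x_0,\cdot)\|_2^2=k_{2t}(x_0,x_0)=p_{2t}(x_0,x_0)\le C,$$
and likewise at $x_T$. Convolution with $q_{2\delta}$ is a contraction of $L^2(\mathbb R^d)$, so the integral is bounded. For $i=1$ or $i=m$, one outer kernel is a point mass, and we use $\|q_{2\delta}(x,\cdot)\|_2\le C$ instead. Every update preserves $\pi$, so each of the $m$ updates has bounded expected cost. ∎

## Appendix B: Proofs

### B.1 Relaxation time and the Poincaré constant

*Proof of Theorem 2.* All operator norms are taken on $L^2_0(\pi)$. Put
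$$r=\|P_oP_e\|,\qquad\lambda=\inf_f\frac{\sum_i\langle f,(I-P_i)f\rangle}{\operatorname{Var}f}.$$
Taking $f$ to depend on a single knot shows that $\lambda\le1$.

*Step 1: the three rates.* The checkerboard rate is $\|P_eP_oP_e\|=r^2$. The random rate is $(1-\lambda/m)^m$, so its relaxation time lies between $1/(2\lambda)$ and $1/\lambda$.

The lexicographic rate is also $r^2$, as Roberts and Sahu (1997) showed for Gaussian targets. In general this follows from the classical argument for the conjugacy of Coxeter elements. For integers $h_1,\dots,h_m$ with $|h_i-h_{i+1}|=1$, let $P(h)$ be the product of the $P_i$ in order of increasing $h_i$. This is well defined because factors of equal height commute. If $h_i$ is minimal, we may take $P_i$ as the first factor. Moving it to the end preserves the spectral radius, and produces the product in which $h_i$ is replaced by $h_i+2$. Start from $h_i=i$ and repeat this move while $\max h-\min h\ge2$. The process ends at $P_oP_e$ or $P_eP_o$.

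It now suffices to prove
$$\frac1{1+C\Lambda}\le1-r^2\le2\lambda\le\frac C{1+\Lambda},\tag{B.1}$$
together with the first inequality for $\Lambda^\uparrow\le\Lambda$ when $d=1$.

*Step 2: the last two inequalities.* By Lemma 1(a), $\langle f,(I-P_i)f\rangle\le C\,\mathbb E|\nabla_if|^2$. Hence $\lambda\le C/\Lambda$. For commuting projections we have $I-P_o\le\sum_{i\text{ odd}}(I-P_i)$, and similarly for $P_e$. Two orthogonal projections satisfy $\|P_o+P_e\|\le1+\|P_oP_e\|$. Therefore $\lambda\ge1-r\ge(1-r^2)/2$.

*Step 3: the first inequality.* Let $f$ be a bounded function of the odd knots. Let $\mathcal G$ be the $\sigma$-field of the even knots, and put $g=P_of=\mathbb E[f\mid\mathcal G]$. For even $j$,
$$\nabla_jg=\operatorname{Cov}\big(f,\ \nabla_2\log k_\delta(Y_{j-1},Y_j)+\nabla_1\log k_\delta(Y_j,Y_{j+1})\,\big|\,\mathcal G\big).$$
Given $\mathcal G$, each of the two summands depends on at most one odd knot. Each has bounded conditional variance, by Lemma 1(a) and (c). So $g$ is a test function, and with $f^{(i)}=\mathbb E[f\mid\mathcal G,Y_i]$,
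$$|\nabla_jg|^2\le C\operatorname{Var}(f^{(j-1)}\mid\mathcal G)+C\operatorname{Var}(f^{(j+1)}\mid\mathcal G).$$
The odd knots are independent given $\mathcal G$, so $\sum_{i\text{ odd}}\operatorname{Var}(f^{(i)}\mid\mathcal G)\le\operatorname{Var}(f\mid\mathcal G)$. It follows that
$$\operatorname{Var}g\le\Lambda D(g)\le C\Lambda(\operatorname{Var}f-\operatorname{Var}g).$$
Thus $\operatorname{Var}g\le\vartheta\operatorname{Var}f$, where $\vartheta=C\Lambda/(1+C\Lambda)$. The same holds with the parities exchanged. For every bounded $f$ and every $N$ we obtain
$$\|(P_eP_oP_e)^N(f-\mathbb Ef)\|\le\vartheta^N\|f-\mathbb Ef\|.$$
The spectral projection of $P_eP_oP_e$ onto $(\vartheta,1]$ therefore vanishes on a dense subspace, so $r^2\le\vartheta$.

*Step 4: the case $d=1$.* By Karlin and McGregor (1959),
$$k_t(x,y)\,k_t(x',y')\ge k_t(x,y')\,k_t(x',y)\qquad(x\le x',\ y\le y').\tag{B.2}$$
By the Holley–Preston criterion (Preston, 1974), it follows that the knots of a bridge are stochastically increasing in its two end-points. In particular, $P_o$ and $P_e$ preserve increasing functions. Step 3 therefore applies to bounded increasing $f$, with $\Lambda^\uparrow$ in place of $\Lambda$. Such functions include the indicators of upper orthants, so they span a dense subspace, and the same conclusion follows. ∎

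The next two subsections share some notation. For a test function $f$, put
$$\mathcal F_j=\sigma(Y_1,\dots,Y_j),\qquad f_j=\mathbb E[f\mid\mathcal F_j],\qquad\xi_j=f_j-f_{j-1}.$$
Then $\operatorname{Var}f=\sum_{j=1}^m\mathbb E\xi_j^2$. Differentiation under the integral gives
$$\nabla_if_j=\mathbb E[\nabla_if\mid\mathcal F_j]\quad(i<j),\qquad\nabla_jf_j=\mathbb E[\nabla_jf\mid\mathcal F_j]+\operatorname{Cov}(f,S_j\mid\mathcal F_j),\tag{B.3}$$
where $S_j=\nabla_1\log k_\delta(Y_j,Y_{j+1})$. By Lemma 1(c), $S_j$ is uniformly Lipschitz in $Y_{j+1}$. The covariance vanishes when $j=m$.

### B.2 Periodic drifts

In this subsection Assumption 2 holds. All estimates are uniform in $m\ge1$ and in the end-points.

For $u\in\mathbb R^m$, put $u_0=u_n=0$ and $R_u(y)=\pi(y-u)/\pi(y)$. Then $\mathbb Ef(Y+u)=\mathbb E[fR_u]$ and $\mathbb ER_u=1$. Call $u$ *admissible* if $\max|u_i|\le\tau$ and $u_{i-1}=u_i\in\tau\mathbb Z$ for all but at most three $i\in\{1,\dots,n\}$. Let $e_i$ be the coordinate vectors, and let $\mathbf 1=\sum_ie_i$.

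**Lemma 3.** *If $u$ is admissible, then $\mathbb ER_u^2\le C$. Every test function satisfies*
$$|\mathbb Ef(Y\pm\tau\mathbf 1)-\mathbb Ef(Y)|\le C\sqrt{nD(f)} .$$

*Proof.* By (A.1), $k_\delta\asymp q_\delta$, and both kernels are invariant under $(x,y)\mapsto(x+\tau,y+\tau)$. Let $R^0_u$ be the analogue of $R_u$ for Brownian motion. All but three factors cancel in each ratio, so $R_u\asymp R^0_u$ and $R_{2u}\asymp R^0_{2u}$. Expanding the Gaussian exponents gives
$$(R^0_u)^2=R^0_{2u}\exp\Big(\delta^{-1}\sum_i(u_i-u_{i-1})^2\Big).$$
Hence $\mathbb ER_u^2\le C\,\mathbb ER_{2u}=C$.

The vectors $u(i,s)=\tau(e_1+\dots+e_{i-1})+se_i$, $0\le s\le\tau$, are admissible. Therefore
$$|\mathbb Ef(Y+\tau\mathbf 1)-\mathbb Ef(Y)|=\Big|\sum_{i=1}^m\int_0^\tau\mathbb E[R_{u(i,s)}\,\partial_if]\,\mathrm ds\Big|\le C\sum_i\|\partial_if\|_{L^2(\pi)}\le C\sqrt{nD(f)} .$$
The downward shift is treated in the same way. ∎

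**Lemma 4.** *The law of $Z=Y_1$ has Poincaré constant at most $C$. Every bounded increasing $g$ satisfies*
$$\operatorname{Cov}(g(Z),Z)\le C\,\mathbb E[g(Z+\tau)-g(Z-\tau)].$$

*Proof.* The density of $Z$ is proportional to $k_\delta(x_0,z)e^{\psi(z)}$, where $\psi(z)=\log k_{T-\delta}(z,x_T)$. We first show that $\psi$ is within a bounded distance of a concave function.

Differentiating (A.1) twice gives $\partial_1^2\log k_\delta\ge-K$ for a constant $K$. Mixtures of log-convex functions are log-convex, so the semigroup property shows that $\psi(z)+Kz^2/2$ is convex. Write $\Delta_s\psi(z)=\psi(z+s)+\psi(z-s)-2\psi(z)$. Then $\Delta_s\psi(z)+Ks^2$ is nonnegative and nondecreasing in $s\ge0$.

Next apply (B.2) with $(x,x',y,y')=(z,z+\tau,x_T,x_T+\tau)$. By periodicity, the result is $\Delta_\tau\psi(z)\le0$. Consequently $|\Delta_s\psi|\le K\tau^2$ for $0\le s\le\tau$.

Let $\bar\psi$ be the convolution of $\psi$ with the probability density $(\tau-|s|)_+/\tau^2$. Then $|\bar\psi-\psi|\le K\tau^2/2$ and $\bar\psi''=\Delta_\tau\psi/\tau^2\in[-K,0]$. Since $k_\delta\asymp q_\delta$, the density of $Z$ is comparable to a probability density $e^{-G}$ with
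$$1/\delta\le G''\le1/\delta+K .$$
The Poincaré bound follows by Brascamp–Lieb and bounded perturbation.

Let $z_*$ minimise $G$, so that $|\mathbb EZ-z_*|\le C$. For $z\ge u\ge z_*$ we have $z-z_*\le\delta G'(z)$ and $G(z)\ge G(u)+(z-u)^2/(2\delta)$. Therefore
$$\mathbb E[(Z-\mathbb EZ)\mathbf 1_{Z>u}]\le C\int_u^\infty(1+z-z_*)\,e^{-G(z)}\,\mathrm dz\le Ce^{-G(u)}.$$
For $u<z_*$ the left side equals $\mathbb E[(\mathbb EZ-Z)\mathbf 1_{Z\le u}]$, and the same final bound follows by symmetry.

The upper bound on $G''$ gives $e^{-G(u+s)}+e^{-G(u-s)}\ge ce^{-G(u)}$ for $0\le s\le\tau$. So for every $u$,
$$\mathbb E[(Z-\mathbb EZ)\mathbf 1_{Z>u}]\le C\,\mathbb P(|Z-u|\le\tau).$$
Integrating against $\mathrm dg(u)$ completes the proof. ∎

*Proof of Theorem 3.* For the upper bound, let $f$ be an increasing test function, and put $g(z)=\mathbb E[f\mid Y_1=z]$. This function is increasing. The bridge from $z+\tau$ to $x_T$ is stochastically below the bridge from $z+\tau$ to $x_T+\tau$. By periodicity, the latter is the bridge from $z$ to $x_T$ translated by $\tau$. Arguing likewise for $z-\tau$, we get
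$$g(z+\tau)\le\mathbb E[f(Y+\tau\mathbf 1)\mid Y_1=z],\qquad g(z-\tau)\ge\mathbb E[f(Y-\tau\mathbf 1)\mid Y_1=z].$$
If $S$ is 1-Lipschitz, writing the covariance with two independent copies of $Y_1$ shows that $|\operatorname{Cov}(g(Y_1),S(Y_1))|\le\operatorname{Cov}(g(Y_1),Y_1)$. Lemmas 4 and 3 now give
$$|\operatorname{Cov}(f,S(Y_1))|\le C\,\mathbb E[f(Y+\tau\mathbf 1)-f(Y-\tau\mathbf 1)]\le C\sqrt{nD(f)} .$$

This estimate is uniform in the end-points and in the number of knots. So we may apply it conditionally on $\mathcal F_j$, to the bridge from $Y_j$ to $x_T$. By (B.3),
$$(\partial_jf_j)^2\le Cn\,\mathbb E\big[|\nabla f|^2\,\big|\,\mathcal F_j\big].$$
The Poincaré bound of Lemma 4, applied conditionally on $\mathcal F_{j-1}$, then gives $\mathbb E\xi_j^2\le C\,\mathbb E(\partial_jf_j)^2\le CnD(f)$. Summing over $j$ yields $\Lambda^\uparrow\le Cn^2$.

For the lower bound, let $F=\sum_iY_i$, and consider the admissible vectors $u^i=\tau(e_i+\dots+e_{n-i})$ for $1\le i\le n/3$. For $i\ne l$, the vectors $u^i$ and $u^l$ jump at different places. Periodicity therefore gives $R_{u^i}R_{u^l}=R_{u^i+u^l}$, which has mean one. So the variables $R_{u^i}-1$ are orthogonal, and their norms are bounded by Lemma 3. Also,
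$$\operatorname{Cov}(F,R_{u^i})=\mathbb EF(Y+u^i)-\mathbb EF(Y)\ge\tau n/3 .$$
Bessel's inequality gives $\operatorname{Var}F\ge cn^3$, whereas $D(F)=m$. Approximating $F$ by test functions gives $\Lambda\ge cn^2$. ∎

### B.3 Confining drifts

In this subsection Assumption 3 holds, and $\beta,a,\kappa$ are as in (1). Note that $a\beta=a-1$ and $2-2\beta=2/a$. For $\eta,L>0$ and $1\le j\le n$, define the event that the knots leave a tube around $t_j$:
$$B_{j,L}=\big\{|Y_i|>\eta\,(L+|t_i-t_j|)^a\ \text{ for some }1\le i\le m\big\}.$$
The important feature of the next lemma is the small coefficient on two chosen coordinates. It will absorb the covariance term in (B.3).

**Lemma 5.** *Fix a sufficiently small $\eta\in(0,1)$ and any $\varepsilon>0$. For every sufficiently large $L$ there is a constant $C(L)$ such that*
$$\mathbb E[g^2\mathbf 1_{B_{j,L}}]\le C(L)\,n^\kappa\sum_{i\notin I}\mathbb E|\nabla_ig|^2+\varepsilon\,\mathbb E\Big[g^2+\sum_{i\in I}|\nabla_ig|^2\Big]$$
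*for all $T$ and $j$, all bounded Lipschitz $g$, and all $I\subset\{1,\dots,m\}$ with $|I|\le2$.*

*Proof.* *Step 1: the mean path.* For a vector of knots $y$, let $\mu(t)=\mathbb E[X_t\mid Y=y]$. We have
$$|\nabla\phi(x+z)-\nabla\phi(x)|\le C\langle x\rangle^{2\gamma-2}\langle z\rangle^{1+|2\gamma-2|}.$$
So Lemma 1(a) and (b) give $|\mu''-\nabla\phi(\mu)|\le C\langle\mu\rangle^{2\gamma-2}$ between anchors. Assumption 3 gives $x\cdot\nabla\phi(x)\ge c|x|^{2\gamma}-C$. Since $\beta\le\gamma$, it follows that
$$\mu\cdot\mu''\ge c|\mu|^{2\beta}-C.\tag{B.4}$$
In particular $(|\mu|^2)''\ge-C$. Hence $|\mu|\le\max(|y_{i-1}|,|y_i|)+C$ on $[t_{i-1},t_i]$.

*Step 2: the dilation.* Define
$$\ell(y)=\max\Big\{L,\ \max_{1\le i\le m}\big[(|y_i|/\eta)^{1/a}-|t_i-t_j|\big]\Big\},\qquad r(t)=\ell+|t-t_j|,\qquad w=r^{1-2a},$$
and
$$v_i(y)=w(t_i)\,y_i,\qquad\mathcal E(y)=\int_0^Tw\,\big(|\mu'|^2+|\mu|^{2\beta}\big)\,\mathrm dt .$$
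Put $\alpha=L^{1-a}$, which tends to zero as $L\to\infty$. For large $L$ we have $|y_i|\le\eta\,r(t_i)^a$ for all $0\le i\le n$. Therefore
$$|\mu|\le2\eta r^a,\qquad|v_i|\le r(t_i)^{1-a}\le\alpha,\qquad\int_0^Tw\,\mathrm dt+\sum_iw(t_i)\le C\alpha^2.\tag{B.5}$$

Let $V=-\log\pi$. We claim the following three bounds:
$$v\cdot\nabla V-\operatorname{div}v\ge c\,\mathcal E-C\alpha\quad\text{a.e.},\tag{B.6}$$
$$\mathcal E\ge c(\eta)\quad\text{on }B_{j,L},\tag{B.7}$$
$$|v|^2\le Cn^\kappa(1+\mathcal E).\tag{B.8}$$

*Step 3: proof of (B.6).* By Lemma 1(b), $\nabla_iV=\mu'(t_i-)-\mu'(t_i+)$. Integrating $(w\,\mu\cdot\mu')'$ between consecutive anchors gives
$$v\cdot\nabla V=\int_0^T\big(w|\mu'|^2+w\,\mu\cdot\mu''+w'\,\mu\cdot\mu'\big)\,\mathrm dt-\big[w\,\mu\cdot\mu'\big]_0^T .$$
By Lemma 1(b) and (c), $|\mu'(0)|\le C(1+|y_1|)\le Cr(0)^a$, and likewise at $T$. The end-points are bounded, so the boundary term is $O(\alpha)$.

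Since $|w'|\le2w/r$, (B.5) gives
$$|w'\,\mu\cdot\mu'|\le\tfrac12w|\mu'|^2+2w|\mu|^2/r^2\le\tfrac12w|\mu'|^2+2(2\eta)^{2/a}\,w|\mu|^{2\beta}.$$
For small $\eta$, (B.4) therefore yields $v\cdot\nabla V\ge c\,\mathcal E-C\alpha$.

The function $\ell$ is Lipschitz and nondecreasing in each $|y_i|$, while $w$ decreases in $\ell$. Hence $\operatorname{div}v\le d\sum_iw(t_i)\le C\alpha$ almost everywhere. This proves (B.6).

*Step 4: proof of (B.7).* On $B_{j,L}$ we have $\ell>L$. So there is an $i$ with $|y_i|=\eta s^a$, where $s=r(t_i)\ge L$. On $J=[t_i,\min(t_i+s,T)]$ we have $w\ge(2s)^{1-2a}$. There are two cases.

If $|\mu|\le\eta s^a/2$ somewhere on $J$, then $\int_J|\mu'|^2\ge\eta^2s^{2a-1}/4$ by Cauchy–Schwarz.

Otherwise $T\notin J$, because $|x_T|\le\eta L^a/2$ for large $L$. Then $J$ has length $s$, and $\int_J|\mu|^{2\beta}\ge(\eta/2)^{2\beta}s^{2a-1}$.

In both cases (B.7) follows.

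*Step 5: proof of (B.8).* If $\kappa>0$, then (B.5) gives $|v|^2\le\sum_ir(t_i)^{\kappa-1}\le Cn^\kappa$.

If $\kappa=0$, then $w=r^{-2}$. Since $|y_i|^2\le r(t_i)^2|y_i|^{2\beta}$, we get $|v|^2\le\sum_iw(t_i)|y_i|^{2\beta}$. Moreover,
$$|y_i|^{2\beta}\le C\int_{t_{i-1}}^{t_i}\big(1+|\mu|^{2\beta}+|\mu'|^2\big)\,\mathrm dt,$$
and $w$ varies by a bounded factor on this interval. So $|v|^2\le C(1+\mathcal E)$.

*Step 6: integration by parts.* The field $v$ is bounded and locally Lipschitz. The density $\pi$ is bounded by a multiple of a Gaussian density, and $\nabla V$, $\operatorname{div}v$ and $\mathcal E$ grow at most polynomially. Hence
$$\mathbb E\big[g^2(v\cdot\nabla V-\operatorname{div}v)\big]=2\,\mathbb E[g\,v\cdot\nabla g].$$
Use (B.8) for the coordinates outside $I$, and $|v_i|\le\alpha$ for those in $I$. This gives
$$2|g\,v\cdot\nabla g|\le\alpha g^2(1+\mathcal E)+\frac{Cn^\kappa}\alpha\sum_{i\notin I}|\nabla_ig|^2+\alpha\Big(2g^2+\sum_{i\in I}|\nabla_ig|^2\Big).$$
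For large $L$, the term $\alpha g^2\mathcal E$ is absorbed by (B.6). We obtain
$$\mathbb E[g^2\mathcal E]\le\frac{Cn^\kappa}\alpha\sum_{i\notin I}\mathbb E|\nabla_ig|^2+C\alpha\,\mathbb E\Big[g^2+\sum_{i\in I}|\nabla_ig|^2\Big],$$
with $C$ independent of $L$. The lemma follows from (B.7). ∎

*Proof of Theorem 4.* Let $f$ be a test function with $\mathbb Ef=0$. Fix $\eta\le\eta_0/4$ small enough for Lemma 5. We shall choose constants $L_1,M,L_2,K$ in this order, all independent of $T$ and $f$.

For $0\le j<m$, the conditional density of $Y_{j+1}$ given $Y_j=x$ satisfies, by Lemma 2(a) and (c),
$$\frac{p_\delta(x,z)\,p_{T-t_{j+1}}(z,x_T)}{p_{T-t_j}(x,x_T)}\le C(N)\,p_\delta(x,z)\qquad\text{if }|x|\le N+\eta_0(T-t_j)^a.\tag{B.9}$$
We first discard the paths on which this bound is unavailable.

*Step 1: the terminal condition.* Apply Lemma 5 with $j=n$ and $I=\emptyset$. Choose $L_1$ so that $|x_0|\le\eta L_1^a$ and
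$$\mathbb E[f^2\mathbf 1_{B_{n,L_1}}]\le Cn^\kappa D(f)+\tfrac1{24}\operatorname{Var}f.\tag{B.10}$$
Define an inner and an outer radius by
$$h_j=\eta(L_1+T-t_j)^a,\qquad H_j=M+\eta_0(T-t_j)^a .$$
Let $\sigma$ be the first $j\in\{1,\dots,m\}$ with $|Y_j|>h_j$, and let $\sigma=\infty$ if there is none. Then $\{\sigma<\infty\}=B_{n,L_1}$.

Since $\eta\le\eta_0/4$ and $a\le3/2$, for large $M$ we have $h_{j-1}+C\le H_j/2$, where $C$ is the constant in Lemma 2(d). On $\{\sigma\ge j\}$, the bound (B.9) applies to the step from $Y_{j-1}$, with $N=2\eta L_1^a$. Lemma 2(d) and Chebyshev's inequality give, on this event,
$$\mathbb P(|Y_j|>H_j\mid\mathcal F_{j-1})\le\varepsilon_j:=C(L_1)\,H_j^{-2}.$$
Fix $M$ so large that $\sum_j\varepsilon_j\le1/16$ for all $T$.

Let $\zeta_j:\mathbb R^d\to[0,1]$ be 1-Lipschitz, equal to $1$ for $|x|\le H_j$ and to $0$ for $|x|\ge H_j+1$. Put
$$g_j=\xi_j\,\zeta_{j-1}(Y_{j-1})\,\zeta_j(Y_j).$$
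If $g_j\ne\xi_j$, then either $\sigma<j$, or $\sigma=j$ and $|Y_j|>H_j$. For the first case, optional stopping gives
$$\sum_j\mathbb E[\xi_j^2\mathbf 1_{\sigma<j}]=\mathbb E[(f-f_\sigma)^2\mathbf 1_{\sigma<\infty}]\le\mathbb E[f^2\mathbf 1_{\sigma<\infty}].$$
For the second, $\xi_j^2\le2f_j^2+2f_{j-1}^2$ and Jensen's inequality give
$$\sum_j\mathbb E[\xi_j^2\mathbf 1_{\sigma=j,\,|Y_j|>H_j}]\le2\,\mathbb E[f^2\mathbf 1_{\sigma<\infty}]+2\sum_j\varepsilon_j\operatorname{Var}f .$$
Combining these with (B.10),
$$\operatorname{Var}f\le\sum_j\mathbb Eg_j^2+Cn^\kappa D(f)+\tfrac14\operatorname{Var}f.\tag{B.11}$$

*Step 2: outside the tubes.* Let $I_j=\{j-1,j\}\cap\{1,\dots,m\}$. For $i>j$ we have $\nabla_ig_j=0$. For $i<j-1$, (B.3) gives
$$|\nabla_ig_j|\le\big|\mathbb E[\nabla_if\mid\mathcal F_j]-\mathbb E[\nabla_if\mid\mathcal F_{j-1}]\big|.$$
Martingale increments are orthogonal, so
$$\sum_j\sum_{i\notin I_j}\mathbb E|\nabla_ig_j|^2\le D(f).$$

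Where $\zeta_j(Y_j)\ne0$, (B.9) and Lemma 2(d) give $\operatorname{Var}(S_j\mid\mathcal F_j)\le C(M)$. Since $S_j$ is $\mathcal F_{j+1}$-measurable, on that event
$$|\operatorname{Cov}(f,S_j\mid\mathcal F_j)|^2\le C(M)\,\mathbb E[\xi_{j+1}^2\mid\mathcal F_j].$$
Insert this in (B.3), both for $f_j$ and for $f_{j-1}$. Each derivative of a cutoff contributes at most $|\xi_j|$. We find that $g_j$ is bounded and Lipschitz, and that
$$\sum_j\mathbb E\Big[g_j^2+\sum_{i\in I_j}|\nabla_ig_j|^2\Big]\le C_1\big(D(f)+\operatorname{Var}f\big),$$
where $C_1=C_1(M)$. Now apply Lemma 5 to each $g_j$, with $I=I_j$ and $\varepsilon=1/(4C_1)$. For a suitable $L_2$,
$$\sum_j\mathbb E[g_j^2\mathbf 1_{B_{j,L_2}}]\le Cn^\kappa D(f)+\tfrac14\operatorname{Var}f.\tag{B.12}$$

*Step 3: inside the tubes.* On the complement of $B_{j,L_2}$, both $|Y_{j-1}|$ and $|Y_j|$ are at most a constant $H=H(L_2)$. For an integer $K\ge1$, put $l=\min(j+K,n)$, with the convention $f_n=f$. Let $G=\mathbb E[f_l\mid\mathcal F_{j-1},Y_l]$. Then
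$$\xi_j=\mathbb E[f_l-G\mid\mathcal F_j]+\mathbb E[G-f_{j-1}\mid\mathcal F_j].\tag{B.13}$$
Apply Lemma 1(a) to the bridge on $[t_{j-1},t_l]$, and use (B.3). The second moment of the first term in (B.13) is then at most
$$\mathbb E(f_l-G)^2\le C(K)\sum_{i=j}^{l-1}\mathbb E|\nabla_if|^2 .$$

The second term in (B.13) vanishes if $l=n$. Otherwise, let $\nu$ and $\nu'$ be the conditional laws of $Y_l$ given $\mathcal F_{j-1}$ and $\mathcal F_j$. They are obtained from $p_{(K+1)\delta}(Y_{j-1},\cdot)$ and $p_{K\delta}(Y_j,\cdot)$ by multiplying by $p_{T-t_l}(\cdot,x_T)$ and normalising. This factor is bounded, by Lemma 2(a). Off $B_{j,L_2}$, both normalising constants are at least $c(H)$, by Lemma 2(c). So Lemma 2(b) gives
$$\|\nu-\nu'\|_1\le C(H)e^{-cK}\qquad\text{off }B_{j,L_2}.$$

Given $\mathcal F_{j-1}$, the variable $u=G-f_{j-1}$ is a function of $Y_l$ with $\nu(u)=0$. The second term in (B.13) equals $\nu'(u)$. By Cauchy–Schwarz,
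$$\nu'(u)^2=\big(\nu'(u)-\nu(u)\big)^2\le\|\nu-\nu'\|_1\big(\nu(u^2)+\nu'(u^2)\big).$$
Both $\nu(u^2)$ and $\nu'(u^2)$ have expectation $\mathbb Eu^2\le\sum_{i=j}^l\mathbb E\xi_i^2$. Summing over $j$, and using $|g_j|\le|\xi_j|$, we obtain
$$\sum_j\mathbb E[g_j^2\mathbf 1_{B_{j,L_2}^c}]\le C(K)D(f)+C(H)(K+1)e^{-cK}\operatorname{Var}f.\tag{B.14}$$
Choose $K$ so that the last coefficient is at most $1/4$. Then (B.11), (B.12) and (B.14) give
$$\operatorname{Var}f\le Cn^\kappa D(f)+\tfrac34\operatorname{Var}f,$$
which proves the theorem. ∎

### B.4 The lower bound and the main theorem

*Proof of Proposition 2.* In this proof, $a=1/(1-\gamma)\in(1/2,3/2)$. Fix a unit vector $e$. Put $s(t)=\min(t,T-t)$ and $\psi=s^a$. Let $\mathbb Q^\pm$ be the law $\mathbb W^{T,x_0,x_T}$ translated by $\pm\psi e$, and let $\mathbb P^\star$ be the law of the diffusion bridge. By the Cameron–Martin formula, the relative entropy is
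$$\mathrm{KL}(\mathbb Q^\pm\|\mathbb P^\star)=\frac12\int_0^T\psi'^2\,\mathrm dt+\int_0^T\mathbb E_{\mathbb Q^\pm}\phi(X_t)\,\mathrm dt+\log\frac{k_T(x_0,x_T)}{q_T(x_0,x_T)}.$$
The first term is $O(T^{2a-1})$. By Lemma 2(a), the last term is at most $C\log T$.

For the middle term, recall that $\phi\le C\langle x\rangle^{2\gamma}$. Under $\mathbb Q^\pm$, the variable $X_t$ is Gaussian with mean $\pm s^ae+O(1)$ and covariance at most $sI$. Since $a>1/2$,
$$\mathbb E_{\mathbb Q^\pm}\langle X_t\rangle^{2\gamma}\le C(1+s)^{2a\gamma}=C(1+s)^{2a-2}.$$
When $\gamma<0$, this uses $\mathbb Q^\pm(|X_t|\le s^a/2)\le C\exp(-cs^{2a-1})$. Altogether, $\mathrm{KL}(\mathbb Q^\pm\|\mathbb P^\star)\le CT^{2a-1}$.

The function $F=m^{-1/2}\sum_ie\cdot Y_i$ is 1-Lipschitz. Under $\mathbb Q^\pm$, the mean of $\pm F$ is of order $T^{a+1/2}$, and its standard deviation is $O(T)$. So for small $c$ and large $T$, the events $E^\pm=\{\pm F\ge cT^{a+1/2}\}$ satisfy $\mathbb Q^\pm(E^\pm)\ge1/2$. The entropy inequality
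$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$
then gives $\pi(E^\pm)\ge\exp(-CT^{2a-1})$.

On at least one of these two events, $|F-\mathbb E_\pi F|\ge cT^{a+1/2}$. Comparison with (A.3) yields $T^{a+1/2}/\sqrt\Lambda\le CT^{2a-1}$. Hence
$$\Lambda\ge cT^{3-2a}=cT^{(1-3\gamma)/(1-\gamma)}.\qquad∎$$

*Proof of Theorem 1.* By Proposition 1 and Theorem 2, $C_{\mathrm{blocking}}(T)\asymp T(1+\Lambda)$.

Under Assumption 2, Theorems 2 and 3 give $1+\Lambda\asymp1+\Lambda^\uparrow\asymp T^2$. This proves (i).

Under Assumption 3, Theorem 4 gives $1+\Lambda\le CT^\kappa$. The reverse bound is trivial for $\gamma\ge1/3$, where $\kappa=0$. For $\gamma<1/3$ it is Proposition 2, and then $1+\kappa=(2-4\gamma)/(1-\gamma)$. This proves (ii). ∎
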